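# Randomized Finite-Memory Prediction of Individual Sequences With the 0–1 Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-invariant $K$-state machines that predict an individual binary sequence under the 0–1 loss and compete with the constant predictors. Meron and Feder showed that the optimal asymptotic regret with deterministic transitions is $1/(2K)$. They also conjectured, as a general principle, that randomization makes an adversarial sequence no more harmful than a random source. We allow random transitions, with the sequence fixed independently of the machine's coins. For $K\ge6$ we show that the optimal regret is at most $9/(22(K-5))$, so randomization improves the leading constant. We also show that it cannot reach the optimal regret for Bernoulli sources. The two optima coincide for $K=2$, but for every $K\ge3$ their ratio is at least a small absolute amount above one. Moreover, for fixed $K\ge 2$, irreducible machines that approach the Bernoulli optimum have limiting regret at least $1/8$ on individual sequences, which is the optimum for two states. The exact leading constant remains open.

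**Index Terms:** Finite-state machines, individual sequences, Markov chain tree theorem, randomized transitions, saturated counter, universal prediction.

## I. Introduction

A universal predictor with finitely many states cannot make its regret vanish. For binary sequences, the 0–1 loss, and the comparison class of constant predictors, Meron and Feder [7] determined the regret that remains. Among $K$-state machines with deterministic transitions it is $1/(2K)$, and it is attained by their linear output saturated counter (LOSC).

The probabilistic version of the problem is also solved. If the data come from an unknown Bernoulli source and random transitions are allowed, the results of Hellman and Cover [4] give an optimal regret of about $0.139/K$.

This paper treats the case between these two, in which the transitions are random and the sequence is individual. For the square-error and self-information losses, randomized machines were analyzed in [7], [8]. Their regret on individual sequences matches the Bernoulli rate, up to a logarithmic factor for the second loss. This led the authors of [7, Sec. VI] to conjecture that, under suitable regularity conditions, an opponent of a randomized strategy can do no better than to play randomly. We test the exact form of this principle: are the optimal regrets for individual sequences and for Bernoulli sources equal?

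Later work on finite-memory prediction has treated continuous data [2] and larger action sets [6]; see also the survey [1]. For the present problem we know of no earlier bounds beyond the two quoted above. We show that neither is tight.

Let $R_K$ and $B_K$ be the optimal asymptotic regrets of randomized time-invariant $K$-state machines on individual sequences and on Bernoulli sources, respectively. The individual sequence may depend on the machine but not on its coins. Our results are the following.

1. For $K\ge6$ we have $R_K\le 9/(22(K-5))$. The machine is a two-digit counter whose high digit has three states and moves at random.
2. We have $R_2=B_2=1/8$, whereas $R_K\ge(1+10^{-8})B_K$ for every $K\ge3$. The margin is tiny, but it does not depend on $K$.
3. For irreducible machines, near-optimality on Bernoulli sources is costly. If the Bernoulli regret is at most $(1+\delta)B_K$, where $0<\delta\le10^{-8}$ and $K\ge2$, then the regret on individual sequences is at least a constant times $\min\{1,\ln(1/\delta)/K\}$.

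In particular,

$$
0.1392\ldots=\lim_{K\to\infty}KB_K\;<\;\liminf_{K\to\infty}KR_K\;\le\;\limsup_{K\to\infty}KR_K\;\le\;\frac9{22}\;<\;\frac12 .
$$

Thus, for the 0–1 loss, the principle gives the right order of the regret but the wrong leading constant.

Section II contains the definitions and Section III the earlier results that we use. The machine is constructed in Section IV, and the lower bounds are proved in Section V. Section VI lists open problems.

## II. Definitions and Notation

A *$K$-state machine* $U$ consists of an initial state $S_1$, two $K\times K$ stochastic matrices $P_0,P_1$, and a function $h$ from the states to $[0,1]$. At time $t$ it predicts "0" with probability $h(S_t)$ and "1" otherwise. It then reads $x_t\in\{0,1\}$ and draws $S_{t+1}$ from $P_{x_t}(S_t,\cdot)$. The machine is *irreducible* if $P_0+P_1$ is an irreducible matrix.

Fix the input, and put $y_t=2x_t-1$ and $h_t=Eh(S_t)$. The expected excess numbers of errors over the predictors "always 1" and "always 0" are

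$$
\Delta_1=\sum_{t=1}^n y_th_t,\qquad \Delta_0=-\sum_{t=1}^n y_t(1-h_t).
$$

One of these two predictors is the best constant predictor. The *asymptotic expected regret* is therefore

$$
R(U)=\limsup_{n\to\infty}\frac1n\max_{x_1^n}\max\{\Delta_0,\Delta_1\}.
$$

The *Bernoulli regret* $B(U)$ is the supremum over $p$ of the limiting expected error frequency on a Bernoulli$(p)$ source, minus $\min(p,1-p)$. We call $u=2p-1$ the *bias* of the source. At bias $u$, the regret is $|u|$ times the limiting frequency with which the less likely symbol is predicted.

Averaging $\Delta_1$ or $\Delta_0$ over a random input cannot exceed its maximum, so $0\le B(U)\le R(U)$. The infima of $R(U)$ and $B(U)$ over all $K$-state machines are $R_K$ and $B_K$.

Distributions are row vectors and functions are column vectors. The distance between two distributions is the total variation distance, that is, the largest difference between their probabilities of an event.

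## III. Previous Results

### A. The Deterministic Setting

The LOSC shows that $R_K\le1/(2K)$. The matching bound of [7] for deterministic transitions rests on a gap argument. Some number $g\in[0,1]$ is at distance at least $1/(2K)$ from all $K$ values of $h$. If the opponent plays "1" exactly when $h(S_t)>g$, then the constant predictor $g$ gains at least $1/(2K)$ on the machine at every step.

The same argument applies to random transitions if the opponent sees the state. Any improvement must therefore use the opponent's uncertainty about $S_t$.

### B. The Probabilistic Setting

Let $K\ge2$, $0<u<1$, and $r=(1+u)/(1-u)$. Hellman and Cover [4] showed that a $K$-state machine deciding between the equally likely biases $u$ and $-u$ has limiting error probability at least $1/(1+r^{K-1})$. This gives the lower half of the formula

$$
B_K=\max_{0<u<1}\frac{u}{1+r^{K-1}}. \tag{1}
$$

Their machine gives the upper half. It is a saturated counter whose end states predict "0" and "1" and are left only with a small probability $\tau$. Under any bias, its interior states have stationary probability at most $K\tau$, and its end states have odds $r^{K-1}$.

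Let $c_B=\max_{a>0}a/(1+e^{2a})=0.1392\ldots$. Since $r\ge e^{2u}$ and $\ln r\sim2u$ as $u\to0$, formula (1) gives

$$
B_K\le\frac{c_B}{K-1}<\frac{0.14}{K-1},\qquad KB_K\to c_B. \tag{2}
$$

We also need the fact that, at a maximizer of (1),

$$
\Lambda:=r^{K-1}\ge3. \tag{3}
$$

To see this, write $r=e^z$, so that $u=\tanh(z/2)$. The first-order condition is $1+1/\Lambda=(K-1)\sinh z$. Its right side is at most $\sinh((K-1)z)=(\Lambda-1/\Lambda)/2$, and (3) follows.

## IV. A Randomized Machine That Outperforms the Saturated Counter

*Theorem 1:* For every $K\ge6$,

$$
R_K\le\frac{9}{22(K-5)}.
$$

In particular, $R_K<1/(2K)$ for $K\ge28$.

The proof has two steps. We first show that any advantage of a small machine can be transferred to large machines, by placing a saturated counter in front of it. We then find a three-state machine that has such an advantage.

### A. The Two-Digit Counter

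Say that a machine $V$ has *price* $\theta$ if there is a constant $C$ such that every input with $n_0$ zeros and $n_1$ ones satisfies

$$
\Delta_1\le\theta n_0+C,\qquad \Delta_0\le\theta n_1+C .
$$

Say that it has *speed* at most $\tau$ if $|h_{t+1}-h_t|\le\tau$ for every input and every $t$.

The *two-digit counter* built on $V$ has states $(j,s)$, where $j\in\{0,\ldots,M\}$ and $s$ is a state of $V$. An input "1" increments $j$ and an input "0" decrements it. If this would take $j$ out of range, the symbol is an *overflow*. In that case $j$ is unchanged and the symbol is passed to $V$. The machine $V$ moves only on overflows. The probability of predicting "0" is

$$
\lambda\Bigl(1-\frac jM\Bigr)+(1-\lambda)h(s), \tag{4}
$$

where $h$ is the output function of $V$.

*Lemma 1:* Suppose that $V$ has price $\theta$ and speed at most $\tau$. Choose $\lambda$ so that $\lambda/(1-\lambda)=\theta+M\tau$. Then the two-digit counter has asymptotic expected regret at most $\lambda/(2M)$.

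*Proof:* Fix an input of length $n$. It determines the values $j_t$ and the subsequence of overflows. Let $d$ be the number of overflow zeros. We bound the contributions of the two terms of (4) to $\Delta_1$.

Consider $\sum_t y_t(1-j_t/M)$. An overflow one contributes $0$, and an overflow zero contributes $-1$. Every other step crosses an edge $\{i,i+1\}$ of the counter. An upward and a downward crossing of the same edge together contribute $1/M$. There are at most $n/2$ such pairs, and at most one unpaired crossing of each edge. Hence

$$
\sum_t y_t\Bigl(1-\frac{j_t}M\Bigr)\le\frac n{2M}+M-d. \tag{5}
$$

Next let $h_t$ be the expected output of $V$ at time $t$. The overflow steps contribute at most $\theta d+C$ to $\sum_t y_th_t$. With $k_t=M-j_t$, the remaining steps contribute

$$
\sum_{t=1}^n(k_t-k_{t+1})h_t
=k_1h_1-k_{n+1}h_{n+1}+\sum_{t=1}^nk_{t+1}(h_{t+1}-h_t).
$$

The value $h_t$ changes only at overflows, and $k_{t+1}=0$ at an overflow one. The last expression is therefore at most $M+M\tau d$, and

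$$
\sum_t y_th_t\le(\theta+M\tau)d+M+C. \tag{6}
$$

When (5) and (6) are combined with weights $\lambda$ and $1-\lambda$, the terms in $d$ cancel. Thus $\Delta_1\le\lambda n/(2M)+M+C$. The bound on $\Delta_0$ follows by exchanging the two symbols. □

A three-state deterministic counter with outputs $0,\frac12,1$ has price $1/2$. With $\theta=1/2$, $M\approx K/3$, and negligible speed, Lemma 1 would give exactly the constant $1/2$ of the LOSC. We therefore need a slow three-state machine whose price is below $1/2$.

### B. The High Digit

Let $V_\tau$ have the states $1,2,3$, the outputs $h=(0,\frac12,1)^T$, and the transition matrices

$$
P_0=\begin{pmatrix}1-\tau&\tau&0\\0&1-2\tau&2\tau\\0&0&1\end{pmatrix},\qquad
P_1=\begin{pmatrix}1&0&0\\2\tau&1-2\tau&0\\0&\tau&1-\tau\end{pmatrix}.
$$

As in the Hellman–Cover machine, the end states are left more slowly than the middle state, but here only by a factor of two. An opponent who saw the state could exploit the middle state. An opponent who does not see it cannot keep enough probability there.

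*Lemma 2:* For $0<\tau\le1/1331$, the machine $V_\tau$ has price $3/8$ and speed at most $\tau$.

*Proof:* In one step the output changes by $1/2$ with probability at most $2\tau$, and otherwise does not change. This gives the speed.

By symmetry it suffices to bound $\Delta_1$. We use a convex potential of the state distribution, as is usual for partially observed control problems [9]. Put

$$
\psi=\tau^{-1}\bigl(0,\tfrac14,\tfrac54\bigr)^T,\qquad
g=\bigl(-\tfrac1{10},\tfrac9{10},-\tfrac{11}{10}\bigr)^T .
$$

Direct calculation gives

$$
h+P_1\psi-\psi=0,\qquad
-h+P_0\psi-\psi=\bigl(\tfrac14,\tfrac32,-1\bigr)^T=\tfrac38\mathbf 1+\tfrac54g. \tag{7}
$$

For $k\ge0$ let $w^k=\sum_{i=0}^{k-1}P_0^ig$. For a distribution $\mu$ let $W(\mu)=\sup_{k\ge0}\mu w^k$. The coordinates of $w^k$ satisfy

$$
w^k_1\le0,\qquad w^k_2+w^k_3\le0. \tag{8}
$$

The first inequality is proved in Appendix I. The second holds because $w_2^k\le9k/10$ and $w^k_3=-11k/10$.

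Since $w^0=0$, we have $W\ge0$. Only state 2 has $g>0$, and under $P_0$ the expected total time spent there is at most $1/(2\tau)$. Hence $W\le1/(2\tau)$.

For an input "0," the identity $g+P_0w^k=w^{k+1}$ gives

$$
\mu g+W(\mu P_0)\le W(\mu). \tag{9}
$$

For an input "1," we obtain from (8) that

$$
P_1w^k-(1-2\tau)w^k=\tau\bigl(2w_1^k,\;2w_1^k,\;w_2^k+w_3^k\bigr)^T\le0 ,
$$

and therefore

$$
W(\mu P_1)\le(1-2\tau)W(\mu)\le W(\mu). \tag{10}
$$

Let $\Phi(\mu)=\mu\psi+\frac54W(\mu)$, so that $0\le\Phi\le2/\tau$. Let $\mu_t$ be the distribution of $S_t$. By (7), (9), and (10),

$$
y_th_t+\Phi(\mu_{t+1})-\Phi(\mu_t)\le\tfrac38\,\mathbf 1\{x_t=0\}.
$$

Summing over $t$ gives $\Delta_1\le\frac38n_0+2/\tau$. □

We can now prove Theorem 1.

*Proof:* Take $M=\lfloor K/3\rfloor-1\ge(K-5)/3$. The two-digit counter built on $V_\tau$ has at most $K$ states. As $\tau\to0$, the weight $\lambda$ in Lemma 1 tends to $3/11$. Hence $R_K\le3/(22M)\le9/(22(K-5))$. □

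The improvement does not need extremely small transition probabilities. If $\tau$ is a sufficiently small constant times $1/K$, the leading constant is already below $1/2$. The transient term in the regret is then $O(K/n)$, as it is for the LOSC.

## V. Individual Sequences Are Harder Than Bernoulli Sources

The lower bound follows from a tradeoff between the two regrets.

*Theorem 2:* Let $K\ge2$ and $0<\delta\le1$. Let $U$ be an irreducible $K$-state machine with $B(U)\le(1+\delta)B_K$. Then, for every $0<b<1$,

$$
R(U)\ge b\left(\frac18-8\sqrt\delta\,\Bigl(\frac{1+b}{1-b}\Bigr)^{K/2}\right). \tag{11}
$$

*Corollary 1:* Let $K\ge2$.

1. If irreducible $K$-state machines $U_i$ satisfy $B(U_i)\to B_K$, then $\liminf_i R(U_i)\ge1/8$.
2. If $U$ is an irreducible $K$-state machine with $B(U)\le(1+\delta)B_K$ and $0<\delta\le10^{-8}$, then
$$
R(U)\ge\frac1{25}\tanh\frac{\ln(1/\delta)}{4K}.
$$

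*Proof:* For the first claim, let $\delta\to0$ and then $b\to1$ in (11). For the second, take $b=\tanh(\ln(1/\delta)/(4K))$. The subtracted term in (11) is then $8\delta^{1/4}\le0.08$. □

The next theorem makes no assumption of irreducibility.

*Theorem 3:* We have $R_2=B_2=1/8$, and $R_K\ge(1+10^{-8})B_K$ for every $K\ge3$.

We first outline the proof of Theorem 2. In a machine that is nearly optimal for Bernoulli sources, the distribution of the state given the prediction hardly depends on the input. At a suitable time scale, the machine then behaves as if it had only two states. We feed it blocks of bias $b$ or $-b$, with one sign three times as frequent as the other. The blocks are too short for the machine to follow the current sign. They are also long enough that it cannot accumulate evidence over many blocks. It therefore predicts the minority symbol about a quarter of the time or more.

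### A. Nearly Optimal Machines Are Rigid

Fix an irreducible machine. Write $Z=+1$ or $Z=-1$ for the prediction "1" or "0." A *profile* assigns a bias $u(s)\in(-1,1)$ to every state $s$. It defines the irreducible chain

$$
Q_u(s,\cdot)=\frac{1+u(s)}2P_1(s,\cdot)+\frac{1-u(s)}2P_0(s,\cdot).
$$

Let $\nu^u$ be the stationary distribution of the pair $(S,Z)$ under this chain.

The machine is *$(b,\epsilon)$-rigid* if $h$ is neither identically $0$ nor identically $1$, and there are distributions $\pi_+$ and $\pi_-$ with the following property. Each $\pi_z$ is supported on pairs with prediction $z$, and it is within distance $\epsilon$ of $\nu^u(\cdot\mid Z=z)$ for every profile with $\max_s|u(s)|\le b$.

*Lemma 3:* Under the assumptions of Theorem 2, the machine is $(b,6\delta\rho^K)$-rigid, where $\rho=(1+b)/(1-b)$.

*Proof:* We use the Markov chain tree theorem, which Leighton and Rivest [5] applied to finite-memory estimation. It states that in an irreducible chain, the stationary probability of $s$ is proportional to the total weight of the spanning trees directed toward $s$. The weight of a tree is the product of the transition probabilities of its edges.

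Consider *signed* trees, in which the edge leaving each nonroot state $s$ has a sign $\ell(s)=\pm1$. The weight of that edge is taken from $P_1$ if $\ell(s)=+1$ and from $P_0$ if $\ell(s)=-1$. Draw a signed tree with probability proportional to its weight. Let $S$ be its root, and draw the prediction $Z$ according to $h(S)$. All probabilities in this proof refer to this experiment.

By the tree theorem, $\nu^u$ is the distribution of $(S,Z)$ after reweighting by

$$
\prod_{s\ne S}\bigl(1+u(s)\ell(s)\bigr). \tag{12}
$$

Let $J$ be the number of signs that differ from $Z$.

*Step 1: Few signs differ from the prediction.* Let $u_*$ maximize (1), with $r$ and $\Lambda$ as in (3). At each of the biases $\pm u_*$, the stationary probability of predicting the less likely symbol is at most $(1+\delta)/(1+\Lambda)<1$. In particular, both values of $Z$ have positive probability. The odds of the wrong prediction are at most $(1+\delta)/(\Lambda-\delta)$.

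Put $m_\pm=E[J\mid Z=\pm1]$ and $m=m_++m_-$. By (12) and Jensen's inequality, the odds of the wrong prediction at bias $u_*$ are

$$
\frac{\Pr(Z=-1)\,E[r^J\mid Z=-1]}{\Pr(Z=+1)\,\Lambda\,E[r^{-J}\mid Z=+1]}
\;\ge\;\frac{\Pr(Z=-1)}{\Pr(Z=+1)}\cdot\frac{r^{m_-}}{\Lambda}.
$$

Multiply this by the corresponding inequality at $-u_*$. Using $\Lambda\ge3$, we obtain

$$
m\ln r\le2\ln\frac{1+\delta}{1-\delta/3}\le3\delta .
$$

Since $\ln r\ge1/(K-1)$ by (3), it follows that

$$
m\le3\delta(K-1). \tag{13}
$$

*Step 2: Each prediction has a preferred root.* This step is an infinitesimal form of the cut argument in [4]. Let $\xi(s)$ be the expected number of positive signs given $S=s$. Number the states so that $\xi(1)\le\cdots\le\xi(K)$.

Let $f_s(v)$ be the total weight of the signed trees rooted at $s$, with an extra factor $v$ for each positive sign. Then $f_s'(1)/f_s(1)=\xi(s)$. The vector $(f_s(v))_s$ is proportional to the stationary distribution for a Bernoulli source with odds $v$. For $A=\{1,\ldots,i\}$ with $i<K$, the balance of flow across the cut reads

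$$
\sum_{s\in A}f_s(v)\,(vP_1+P_0)(s,A^c)=\sum_{s\notin A}f_s(v)\,(vP_1+P_0)(s,A).
$$

Both sides are positive. At $v=1$, the logarithmic derivative of the left side is at most $\xi(i)+1$, and that of the right side is at least $\xi(i+1)$. Hence $\xi(i+1)\le\xi(i)+1$.

Put $s_+=K$ and $s_-=1$. We have $\xi(1)\le E[\xi(S)\mid Z=-1]=m_-$. Every state $s\ne s_+$ therefore satisfies $K-1-\xi(s)\ge1-m_-$. With $q=\Pr(S\ne s_+\mid Z=+1)$, this gives

$$
m_+=E[K-1-\xi(S)\mid Z=+1]\ge q(1-m_-)\ge q-m_- .
$$

The same argument applies to the other prediction, so

$$
\Pr(S\ne s_z\mid Z=z)\le m\qquad(z=\pm1). \tag{14}
$$

*Step 3: Reweighting has little effect given the prediction.* Let $J'=J+\mathbf 1\{S\ne s_Z\}$. Then $0\le J'\le K$. By (13) and (14), $E[J'\mid Z=z]\le2m\le6\delta K$.

Fix a profile bounded by $b$, and let

$$
L=\frac{\prod_{s\ne S}(1+u(s)\ell(s))}{\prod_{s\ne s_Z}(1+u(s)Z)} .
$$

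The denominator depends only on $Z$. Given $Z$, reweighting by (12) is thus the same as reweighting by $L$.

Each sign that differs from $Z$ contributes a factor in $[1/\rho,\rho]$ to $L$. A root that differs from $s_Z$ contributes one more such factor. By convexity,

$$
|L-1|\le\rho^{J'}-1\le\frac{J'}K\,\rho^K ,
$$

so $E[\,|L-1|\mid Z=z]\le6\delta\rho^K$.

Finally, reweighting any distribution by a positive variable $L$ moves it by at most $E|L-1|$. Indeed, the distance is

$$
1-E\min\Bigl(1,\frac L{EL}\Bigr)\le1-\frac{E\min(1,L)}{E\max(1,L)}\le E|L-1| .
$$

The lemma follows by taking $\pi_z$ to be the distribution of $(S,Z)$ given $Z=z$. □

### B. A Source That Defeats Rigid Machines

*Lemma 4:* Let $0<b<1$ and $\epsilon>0$. Every irreducible $(b,\epsilon)$-rigid machine satisfies $R(U)\ge b\bigl(\frac18-3\sqrt\epsilon\bigr)$.

*Proof:* We may assume that $\sqrt\epsilon<1/24$. Put $\eta=\sqrt{2\epsilon}$, so that $0<\eta<1/2$.

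*Step 1: Choosing the time scale.* For $\sigma=\pm1$, let $T_\sigma$ be the transition matrix of the pair $(S,Z)$ under a Bernoulli source of bias $\sigma b$. For $0<\beta\le1$, define the stochastic matrix

$$
G_\sigma=\beta\sum_{k\ge0}(1-\beta)^kT_\sigma^k ,
$$

and the four switching probabilities

$$
a_\sigma=(\pi_+G_\sigma)(Z=-1),\qquad c_\sigma=(\pi_-G_\sigma)(Z=+1).
$$

These are continuous in $\beta$, and they vanish at $\beta=1$. As $\beta\to0$, every row of $G_\sigma$ tends to the unique stationary distribution of $T_\sigma$, so $a_\sigma+c_\sigma\to1$. We can therefore fix $\beta$ such that

$$
\max\{a_+,a_-,c_+,c_-\}=\eta. \tag{15}
$$

*Step 2: The source.* The source has a hidden sign $\sigma_t$ and emits $x_t$ with bias $\sigma_tb$. After each step, with probability $\beta$, the sign is drawn afresh. A fresh sign is positive with probability $3/4$. The source does not depend on the machine's coins.

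The chain $(\sigma_t,S_t)$ is irreducible, so its time averages converge to their stationary values. In the stationary regime, let $\nu$ be the distribution of $(S_t,Z_t)$, and let $\nu_\sigma$ be its conditional distribution given $\sigma_t=\sigma$. Conditioning on whether the sign has just been redrawn gives $\nu_\sigma=\beta\nu+(1-\beta)\nu_\sigma T_\sigma$. That is,

$$
\nu_\sigma=\nu G_\sigma. \tag{16}
$$

Now define the profile $u(s)=E[y_t\mid S_t=s]\in[-b,b]$. The conditional distribution of $S_{t+1}$ given $S_t=s$ is $Q_u(s,\cdot)$. The distribution of $S_t$ is thus stationary for $Q_u$, and so $\nu=\nu^u$. (This reduction to a stationary rule is standard for Markov decision processes [3].) Rigidity therefore applies to $\nu$, although the source has memory.

*Step 3: The error probability.* Let $e=\nu(Z=-1)$. Rigidity and (16) give

$$
\bigl|\nu_\sigma(Z=-1)-e-\bigl((1-e)a_\sigma-ec_\sigma\bigr)\bigr|\le\epsilon. \tag{17}
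$$

Put $a=(3a_++a_-)/4$ and $c=(3c_++c_-)/4$. Since $\nu=\frac34\nu_++\frac14\nu_-$, averaging (17) yields $|(1-e)a-ec|\le\epsilon$. By (15), $a+c\ge\eta/4$. Hence

$$
e\ge\frac a{a+c}-\frac{4\epsilon}\eta .
$$

Consider also the mirror source, which has the same $\beta$ but draws a positive sign with probability $1/4$. Let $e'$ be the stationary probability of $Z=+1$ under this source. In the same way,

$$
e'\ge\frac{c'}{a'+c'}-\frac{4\epsilon}\eta,
\qquad\text{where}\quad a'=\frac{a_++3a_-}4\le3a,\quad c'=\frac{c_++3c_-}4\ge\frac c3 .
$$

If $c\le3a$, then $a/(a+c)\ge1/4$. If $c>3a$, then $c'/(a'+c')\ge c/(9a+c)>1/4$. Thus

$$
\max\{e,e'\}\ge\frac14-\frac{4\epsilon}\eta. \tag{18}
$$

*Step 4: The regret.* By (15) and (17), $|\nu_\sigma(Z=-1)-e|\le\eta+\epsilon$. Under the first source, therefore,

$$
\lim_{n\to\infty}\frac{E\Delta_1}n
=b\Bigl(\tfrac34\nu_+(Z=-1)-\tfrac14\nu_-(Z=-1)\Bigr)
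\ge b\Bigl(\frac e2-\eta-\epsilon\Bigr).
$$

Under the mirror source, the same bound holds for $\Delta_0$ with $e'$ in place of $e$. Each of these limits is at most $R(U)$. By (18),

$$
R(U)\ge b\Bigl(\frac18-\frac{2\epsilon}\eta-\eta-\epsilon\Bigr)
= b\Bigl(\frac18-2\sqrt{2\epsilon}-\epsilon\Bigr)
\ge b\Bigl(\frac18-3\sqrt\epsilon\Bigr). \qquad\square
$$

Theorem 2 follows from Lemmas 3 and 4, since $3\sqrt6<8$.

### C. The Lower Bound

It remains to remove the assumption of irreducibility.

*Lemma 5:* $R_K$ is the infimum of $R(U)$ over irreducible machines with exactly $K$ states.

*Proof:* Fix a $K$-state machine $U$ and $\alpha>0$. There is a constant $C\ge0$ such that $\max\{\Delta_0,\Delta_1\}\le(R(U)+\alpha)n+C$ for all lengths $n$ and all inputs.

Modify $U$ so that after each step it returns to its initial state with probability $\tau$, independently of everything else. Given the restart times, apply the preceding bound to each stretch between restarts. The expected number of stretches is at most $1+\tau n$. The new regret is therefore at most $R(U)+\alpha+C\tau$.

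After its unreachable states are deleted, the new machine is irreducible. If fewer than $K$ states remain, repeatedly split a state into two identical copies that are entered with equal probabilities. This preserves both irreducibility and the regret. Now let $\tau\to0$ and then $\alpha\to0$. □

We can now prove Theorem 3.

*Proof:* The case $K=2$ is treated in Appendix II. Let $K\ge3$ and $\delta=10^{-8}$, and suppose that $R_K<(1+\delta)B_K$. By Lemma 5, some irreducible $K$-state machine satisfies

$$
B(U)\le R(U)<(1+\delta)B_K .
$$

Apply Theorem 2 with $b=1.2/(K-1)$. The quantity

$$
K\ln\frac{1+b}{1-b}=2.4\cdot\frac K{K-1}\cdot\frac{\operatorname{artanh}b}b
$$

decreases with $K$ and equals $\ln64$ at $K=3$. Hence

$$
R(U)\ge\frac{1.2}{K-1}\Bigl(\frac18-64\cdot10^{-4}\Bigr)>\frac{0.142}{K-1}.
$$

By (2), this exceeds $(1+\delta)B_K$, which is a contradiction. □

## VI. Conclusion and Summary

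For binary prediction with the 0–1 loss against the constant predictors, random transitions improve on the optimal deterministic machine. For large $K$, the two-digit counter attains the regret of the LOSC with about $9/11$ of its states. For every $K\ge3$, however, individual sequences remain strictly harder than Bernoulli sources, and the gap persists in the leading constant.

We have not determined this constant, nor shown that $KR_K$ converges. The margin $10^{-8}$ comes from a stability argument around the Hellman–Cover machine, and we do not expect it to reflect the true gap. On the other side, Lemma 1 reduces further improvement to a question about small machines. A family of $D$-state machines with price $\theta$ and arbitrarily small speed gives

$$
\limsup_{K\to\infty}KR_K\le\frac{D\theta}{2(1+\theta)} .
$$

It is also open whether the logarithmic dependence on $1/\delta$ in Corollary 1 is optimal.

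## Appendix I
## Proof of the First Inequality in (8)

Start $V_\tau$ in state 1 and apply $i$ zeros. The probabilities of states 2 and 3 are

$$
(1-\tau)^i-(1-2\tau)^i\qquad\text{and}\qquad1-2(1-\tau)^i+(1-2\tau)^i .
$$

Thus $(P_0^ig)_1=3(1-\tau)^i-2(1-2\tau)^i-\frac{11}{10}$. Put $q=(1-\tau)^k$. Summing over $i<k$ gives

$$
\tau w_1^k=2-3q+(1-2\tau)^k-\tfrac{11}{10}k\tau .
$$

We have $(1-2\tau)^k\le q^2$ and $k\tau\ge(1-\tau)\ln(1/q)$. Also, $\frac{11}{10}(1-\tau)\ge\frac{133}{121}$ for $\tau\le1/1331$. Hence $\tau w_1^k\le-F(q)$, where

$$
F(q)=\frac{133}{121}\ln\frac1q-(1-q)(2-q),\qquad
F'(q)=-\frac2q\Bigl(q-\frac7{11}\Bigr)\Bigl(q-\frac{19}{22}\Bigr).
$$

The minimum of $F$ on $(0,1]$ is attained at $q=7/11$ or at $q=1$. We have $F(1)=0$ and $121\,F(7/11)=133\ln(11/7)-60$. The latter is positive, because

$$
\ln\frac{11}7=2\operatorname{artanh}\frac29\ge\frac49+\frac{16}{2187}>0.4517>\frac{60}{133}.
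$$

Therefore $F\ge0$ and $w_1^k\le0$. □

## Appendix II
## The Two-State Machine

By (1), $B_2=\max_u u(1-u)/2=1/8$, so $R_2\ge1/8$.

For the upper bound, consider the machine that stores one symbol and predicts it. At each step it replaces the stored symbol by the current input with probability $\tau$. Its expected prediction $v_t=1-2h_t$ satisfies $v_{t+1}-v_t=\tau(y_t-v_t)$. This is the recursion obtained for the imaginary sliding window in [7]. Substituting for $y_t$ gives

$$
y_th_t=\frac{v_t(1-v_t)}2+\frac{(1-v_t)^2-(1-v_{t+1})^2}{4\tau}+\frac{(v_{t+1}-v_t)^2}{4\tau}.
$$

The first term is at most $1/8$, the second telescopes, and the third is at most $\tau$. Thus $\Delta_1\le(\frac18+\tau)n+1/\tau$, and the same bound holds for $\Delta_0$ by symmetry. Letting $\tau\to0$ gives $R_2\le1/8$. □
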